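\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\PSLQe}{\texttt{PSLQ}$_\varepsilon$}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{The PSLQ Algorithm for Almost All Algebraic Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 11Y16; Secondary 11J83, 37A17}
\keywords{Integer relation, PSLQ, empirical data, algebraic number, space of lattices}

\begin{abstract}
Feng, Chen and Wu adapted the integer relation algorithm PSLQ to data with error $\eps_1$ by stopping it when the corner entry of its working matrix drops below a threshold $\eps_2$. They bounded the residual of the output. For which $\eps_1$ and $\eps_2$ is the output the relation that one is looking for?

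We answer this, in exact arithmetic, for the minimal polynomials of the real algebraic numbers of fixed degree $n-1\ge2$ in a fixed compact interval, with coefficient norm at most $M\to\infty$. The algorithm succeeds for almost all of them if the ratios $\eps_1M^{n-1}/\eps_2$ and $\eps_2M$ tend to zero. When the number is really displaced by $\eps_1\to0$, it fails for almost all of them if either ratio tends to infinity, and the success rate converges if both ratios have positive finite limits. In particular, for any prescribed success rate in $(0,1)$, Bailey's empirical rule of $n\log_{10}M$ digits is correct up to an additive constant. The worst-case bound of Kannan, Lenstra and Lov\'asz is $2(n-1)\log_{10}M+O(1)$. The limit law rests on a structural fact: on almost every lattice, PSLQ forgets the basis from which it started.
\end{abstract}

\maketitle

\section{Introduction}

The algorithms HJLS \cite{HJLS} and PSLQ \cite{FBA} search for an \emph{integer relation} for $\alpha\in\R^n$, that is, a nonzero $m\in\Z^n$ orthogonal to $\alpha$. A standard application is to recognize an algebraic number $\xi$ of degree $n-1$, since the coefficient vector $m$ of its minimal polynomial is a relation for $(\xi^{n-1},\dots,\xi,1)$. The user has to decide how many digits of $\xi$ to compute and when to stop the algorithm.

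Let $n$ be fixed and $\norm m\le M$. Kannan, Lenstra and Lov\'asz \cite{KLL} proved that $m$ can always be recovered from $2(n-1)\log_{10}M+O(1)$ digits; see \cite{QFCZ} for a worst-case analysis based on PSLQ. Computations usually follow Bailey's rule \cite{Bailey}, which asks for only about $n\log_{10}M$ digits. Rigorous average-case results exist for data with independent random entries \cite{Frieze,GKZ}. They do not apply to the powers of one algebraic number, and we know of no proof of the rule in that setting.

Feng, Chen and Wu \cite{FCW} addressed the stopping problem. Their algorithm \PSLQe\ takes empirical data $\bar\alpha$ within $\eps_1$ of the unit vector $\alpha$, and stops when the entry $h_{n,n-1}$ of its working matrix is smaller than $\eps_2$ in absolute value. They show how to choose $\eps_1$ and $\eps_2$ so that the output, \emph{if} its norm is below $M$, is nearly orthogonal to $\alpha$. This leaves two possibilities. The algorithm may stop before it has found $m$, or it may find $m$ and fail to stop. We determine when each of these happens for a typical algebraic number.

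Fix $n\ge3$ and a compact interval. Choose $\xi$ uniformly among the algebraic numbers of degree $n-1$ in this interval with $\norm m\le M$, let $M\to\infty$, and assume exact arithmetic. The relevant parameters turn out to be
\begin{equation}\label{eq:su}
s=\eps_1M^n\qquad\text{and}\qquad u=\eps_2M .
\end{equation}
First, we show that \PSLQe\ returns $\pm m$ with probability tending to one if $u\to0$ and $s/u\to0$, for arbitrary errors of norm at most $\eps_1$. More precisely, $n\log_{10}M+O(1+\log(1/\rho))$ digits give an asymptotic failure rate of at most $\rho$, and no method can improve the leading term. Second, suppose that the data come from a number displaced by exactly $\eps_1\to0$. Then the success probability tends to zero if $u\to\infty$ or $s/u\to\infty$. If $s$ and $u$ have positive finite limits, it tends to a continuous function $F(s,u)$ that does not depend on the interval. These statements are Theorems \ref{thm:success} and \ref{thm:main}. Thus $\eps_2$ has to exceed $\eps_1$ by a factor $M^{n-1}$, whereas the two bounds in \cite[Theorem 4.2]{FCW} differ by a factor of order $M$. Third, inside the window of success the number of iterations is $(\kappa+o(1))\log M$ for almost all $\xi$, with a constant $\kappa>0$ (Theorem \ref{thm:count}).

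The obstacle to such limit laws is that the state of PSLQ depends on the whole history of the computation. The lack of a dynamical description of reduction algorithms is discussed in \cite{Berthe}. We remove the obstacle by constructing an open set of lattices on which all runs merge (Lemma \ref{lem:merge}). It follows that the state is asymptotically a function of a point moving under a diagonal flow on the space of lattices (Theorem \ref{thm:stat}). For example, the order of the entries of $\alpha$ is eventually irrelevant for almost every $\alpha$.

Several ideas are borrowed. The passage from merging to a stationary process is the coupling from the past of Propp and Wilson \cite{PW}. Cheung and Chevallier \cite{CC} used the same flow for best approximations, which have no dependence on a starting basis. We pass from real to algebraic points by adapting Marklof's treatment of Farey points \cite{Marklof}, with Shah's theorem on curves \cite{Shah} as the input.

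\section{Preliminaries}\label{sec:pre}

Fix $\gamma>2/\sqrt3$ and put $\tau=(1/4+\gamma^{-2})^{-1/2}$, so that $1<\tau<\min(2,\gamma)$. We take $n\ge3$, except at the base of one induction. Implied constants depend only on $n$ and $\gamma$ unless stated otherwise.

We describe PSLQ without coordinates. Let $L$ be a full lattice in an $n$-dimensional Euclidean space, $\alpha$ a unit vector, and $\pi$ the orthogonal projection onto $\alpha^\perp$. For a basis $a_1,\dots,a_n$ of $L$ with dual basis $b_1,\dots,b_n$, put $v_i=\pi a_i$ and $z_j=\inner{\alpha,b_j}$. Then $\sum z_jv_j=0$. If $z_n\ne0$, the vectors $v_1,\dots,v_{n-1}$ are independent. Let $v_j^*$ be their Gram--Schmidt vectors and set
\[
h_j=\norm{v_j^*},\quad \mu_{i,j}=\inner{v_i,v_j^*}/h_j^2,\quad h=\max_jh_j,\quad D_j=h_1\cdots h_j,\quad \theta=|\mu_{n,n-1}|h_{n-1}.
\]
A \emph{state} is a basis with $z_n\ne0$ and $|\mu_{i,j}|\le1/2$ for all $j<i\le n$. An \emph{iteration} chooses $r\le n-1$ maximizing $\gamma^rh_r$, exchanges $a_r$ and $a_{r+1}$, and restores $|\mu_{i,j}|\le1/2$ by subtracting from each $a_i$ integer multiples of earlier vectors. Ties may be broken in any way. A \emph{run} is the sequence of states obtained by iterating. It ends if it reaches $\theta=0$ and is infinite otherwise.

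PSLQ with input $\alpha$ is the run on $\Z^n$ that starts from the size-reduced standard basis. In the notation of \cite{FCW}, $h_j=|h_{j,j}|$, $\theta=|h_{n,n-1}|$, and $b_j$ is the $j$-th column of $B$. The algorithm \PSLQe\ returns $b_{n-1}$ at the first state with $\theta<\eps_2$.

Computing $\det(a_1,\dots,a_{n-1},\alpha)$ and the $v_{n-1}^*$-component of $\sum z_jv_j$ gives
\begin{equation}\label{eq:det}
D_{n-1}=|z_n|\det L,\qquad \mu_{n,n-1}=-z_{n-1}/z_n,\qquad \theta D_{n-2}=|z_{n-1}|\det L.
\end{equation}
The vector $b_{n-1}+\mu_{n,n-1}b_n$ is orthogonal to $\alpha,a_1,\dots,a_{n-2}$ and has inner product $1$ with $a_{n-1}$. Hence
\begin{equation}\label{eq:dual}
b_{n-1}=v_{n-1}^*/h_{n-1}^2-\mu_{n,n-1}b_n .
\end{equation}
The chosen index satisfies $h_r\ge\gamma^{2-n}h$. Let primes denote the next state. If $r<n-1$, then $b_n'=b_n$, only $h_r$ and $h_{r+1}$ change among the $h_j$, and
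\begin{equation}\label{eq:swap}
h_r'^2=\mu_{r+1,r}^2h_r^2+h_{r+1}^2,\qquad h_r'h_{r+1}'=h_rh_{r+1},\qquad h_{r+1}\le h_r'\le h_r/\tau .
\end{equation}
If $r=n-1$, then $b_n'=b_{n-1}$ and $h_{n-1}'=\theta\le h_{n-1}/2$. In particular $h$ never increases.

The \emph{flag} of a state is the chain of sublattices $L_j=\Z a_1+\dots+\Z a_j$. An iteration changes only $L_r$. Call $(L,\alpha)$ \emph{generic} if no nonzero dual vector is orthogonal to $\alpha$, and no basis has $\mu_{i,j}\in\frac12+\Z$ or $\gamma^ih_i=\gamma^jh_j$ with $i\neq j$. In that case runs are infinite, and a flag determines its state and all later states up to the signs of the $a_i$.

For each $L$, almost every $\alpha$ is generic. Indeed, $h_j^2$ and $\mu_{i,j}$ are rational functions of the line $\R\alpha$. On the line through $a_j+ta_i$ with $i>j$ we have $\mu_{i,j}=-1/t$. On the line through $a_j$ we have $h_j=0\ne h_i$ for $i<j$. So none of the countably many excluded equations holds identically.

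Let $G=\mathrm{SL}_n(\R)$, and let $X$ be the space of unimodular lattices in $\R^n$, with invariant probability measure $\omega$. For $\Lambda\in X$ we always take $\alpha=e_n$. By rotation invariance, almost every $\Lambda$ is generic. We write dual vectors as $(w,z)\in\R^{n-1}\times\R$; a matrix $g$ acts on them by its inverse transpose $g^*$. The flow $g_T=\mathrm{diag}(T,\dots,T,T^{1-n})$ is ergodic on $X$. It maps runs to runs, multiplies $h_j$ and $\theta$ by $T$, and satisfies $g_T^*(w,z)=(w/T,T^{n-1}z)$.

Let $\alpha(x)$ be the arc length parametrization of the spherical curve obtained by normalizing $(\xi^{n-1},\dots,\xi,1)$. We identify $\xi$ with its coordinate $x$. Its Frenet frame gives an analytic family of rotations $Q(x)$ with first row $\alpha'(x)$ and last row $\alpha(x)$. Put $\Lambda_T(x)=g_TQ(x)\Z^n$. A vector $b\in\Z^n$ gives the dual vector $(w,z)=g_T^*Q(x)b$ of this lattice, where
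\[
\norm w\le\norm b/T,\qquad w_1=\inner{\alpha'(x),b}/T,\qquad z=T^{n-1}\inner{\alpha(x),b}.
\]
We use the following known results.

\begin{theorem}\label{thm:known}
Let $J$ be a compact interval of parameters.
\begin{enumerate}
\item[(i)] \cite[Theorem 1.5]{Shah} For bounded continuous $\phi$ on $X$, the mean of $\phi(\Lambda_T(x))$ over $J$ tends to $\int\phi\,d\omega$ as $T\to\infty$.
\item[(ii)] \cite[Proposition 2.3]{KM} For $T\ge1$ and $q>0$, the set of $x\in J$ such that $|\inner{\alpha(x),b}|\le qT^{1-n}$ for some $b\in\Z^n$ with $0<\norm b\le T$ has measure $O_J(q^{1/n^2})$.
\item[(iii)] \cite{Siegel,Rogers} Let $\mathbf m$ run over the primitive vectors of $\Lambda^*$, and $\mathbf b$ over $\Lambda^*\setminus\Z\mathbf m$. For nonnegative Borel functions $f$, the $\omega$-means of $\sum f(\mathbf m)$ and $\sum f(\mathbf m,\mathbf b)$ are $\zeta(n)^{-1}\int_{\R^n}f$ and $\zeta(n)^{-1}\int_{\R^{2n}}f$, respectively.
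\end{enumerate}
\end{theorem}

Part (i) is Shah's theorem applied to the dual lattices. Part (ii) is the cited estimate with $e^{t_i}=Tq^{-1/n}$ for all $i$, applied to a finite cover of $J$.

\section{The PSLQ Algorithm on a Random Lattice}

\subsection{An Invariant Bound}
Put $K=2\gamma^{n-2}$. Call a state \emph{$T$-admissible} if $h\le1/T$ and $\norm{\pi b_n}\le KT$. On $X$, the matrix $g_T$ turns $T$-admissible states into $1$-admissible ones. We claim no novelty for the next lemma. Bounds like (i) and (iii) go back to Just \cite{Just} and to R\"ossner and Schnorr \cite{RS} for variants of HJLS, and (ii) is the potential argument of \cite{FBA} and \cite[Appendix B]{FCW}.

\begin{lemma}\label{lem:inv}
The following hold along any run.
\begin{enumerate}
\item[(i)] If the initial state has $\norm{b_n}\le KT$, and all states preceding a given one have $h\ge1/T$, then the given state has $\norm{b_n}\le KT$. The same holds with $\pi b_n$ in place of $b_n$.
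\item[(ii)] For $T<T'$, at most $1+\binom n2\log(\gamma^{n-1}T'/T)/\log\tau$ states have $1/T'<h\le1/T$.
\item[(iii)] If $\det L=1$, a $T$-admissible state satisfies
\[
|z_n|\le T^{1-n},\qquad\norm{v_i}\le\sqrt n/T,\qquad|\inner{a_i,\alpha}|\le(1+\sqrt nK)/|z_n|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The vector $b_n$ changes only when $r=n-1$. Then $h_{n-1}\ge\gamma^{2-n}/T$, and \eqref{eq:dual} gives $\norm{b_n'}\le KT/2+\norm{b_n}/2$. The same inequality holds after applying $\pi$.

(ii) Put $y=\gamma^{1-n}/T'$ and $\Pi=\prod_j\max(h_j,y)^{n-j}$. For the states in question, $y^{\binom n2}\le\Pi\le T^{-\binom n2}$ and $h_r>\tau y$. So $\max(h_r,y)$ is divided by at least $\tau$. If $r<n-1$, then $h_r$ and $h_{r+1}$ move closer together with fixed product, so $\max(h_r,y)\max(h_{r+1},y)$ does not increase. Hence $\Pi'\le\Pi/\tau$.

(iii) The first two bounds follow from \eqref{eq:det} and size reduction. The third follows because $\inner{v_i,\pi b_n}+\inner{a_i,\alpha}z_n=\inner{a_i,b_n}$ is $0$ or $1$.
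\end{proof}

Consequently, a run that starts at a $T_0$-admissible state is $T$-admissible when it first has $h\le1/T$, for every $T\ge T_0$. The initial state of PSLQ has $h\le1$ and $b_n=e_n$. It is therefore $1$-admissible, and every state of PSLQ satisfies
\begin{equation}\label{eq:bn}
\norm{b_n}\le K/h.
\end{equation}

\subsection{Merging of Runs}
Call a state \emph{$R$-bounded} if $h\le R$ and $\norm{b_n}\le R$. The next lemma is the key step. The idea is that a direction very close to a lattice vector $p$ forces $p$ into the first position, after which the algorithm runs in the quotient by $p$ for a long time.

\begin{lemma}\label{lem:merge}
Let $n\ge2$, let $L$ be a lattice and let $R\ge1$. There are a nonempty open set $O$ of unit vectors and $\eta>0$ such that, for every generic $\alpha\in O$, all runs that start from $R$-bounded states pass through one and the same flag, at which $h>\eta$.
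\end{lemma}

\begin{proof}
Choose a primitive $p\in L$ that is not orthogonal to any of the finitely many nonzero dual vectors of norm at most $R$. Put
\[
C=R\norm p,\qquad c=\min\Big(1,\ \frac{\det L}{2\norm p}\,(2C+R)^{-n-C}\Big).
\]
Let $\alpha$ be generic, with $\delta=\norm{\pi p}\le\min(1/(2R),\gamma^{2-n}c/4)$. Consider a run from an $R$-bounded state. In each state write $p=\sum p_ja_j$, and let $k$ be the largest index with $p_k\ne0$. Initially $p_n=\inner{p,b_n}$, so $k=n$ and $1\le|p_n|\le C$. Also $1\le|p_n|\le\norm p|z_n|+\delta R$, so that initially $D_{n-1}\ge\det L/(2\norm p)$ by \eqref{eq:det}.

We claim that $h\ge c$ as long as $k\ge2$. Suppose that the current state has $k\ge2$, $h\ge c$ and $|p_k|\le C$. Then $h_r\ge4\delta$. If $k<n$, then $|p_k|h_k\le\delta$, so $r\ne k$. If $r\ne k-1$, the lattices $L_{k-1}$ and $L_k$ do not change, and neither do $k$, $|p_k|$ and $D_{k-1}$. If $r=k-1$, the component of $\pi p$ along $v_{k-1}^*$ gives
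\[
|p_{k-1}+\mu_{k,k-1}p_k|\le\delta/h_{k-1}\le1/4 .
\]
There are two cases.
\begin{itemize}
\item If $p_{k-1}\ne0$, then $k$ is unchanged, and $|p_k|$ is replaced by $|p_{k-1}|\le|p_k|/2+1/4<|p_k|$. Moreover $h_{k-1}'\ge|\mu_{k,k-1}|h_{k-1}\ge h_{k-1}/(2C)$. So $D_{k-1}$ is divided by at most $2C$.
\item If $p_{k-1}=0$, then $k$ decreases by one and the last nonzero coefficient is unchanged. The quantity $D_{k-1}$ is replaced by $D_{k-1}/h_{k-1}\ge D_{k-1}/R$.
\end{itemize}
In both cases $k+|p_k|$ decreases, so they occur at most $n+C$ times in all. By induction along the run, $h^{k-1}\ge D_{k-1}\ge c$ while $k\ge2$. Since $c\le1$, the claim follows.

By Lemma \ref{lem:inv}(ii), $h$ tends to zero. So the run reaches a state with $k=1$, that is, with $a_1=\pm p$ and $h_1=\delta$. By Lemma \ref{lem:inv}(i), the first such state has $\norm{b_n}\le R':=\max(R,K/c)$. If $n=2$, the flag is now determined, and it suffices to restrict $\delta$ to a small open interval bounded away from zero.

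Let $n\ge3$, and use induction on $n$. Let $L'$ be the projection of $L$ to $p^\perp$, and $\alpha'$ the normalized projection of $\alpha$. A basis of $L$ with $a_1=\pm p$ projects to a basis of $L'$ with dual basis $b_2,\dots,b_n$. Its Gram--Schmidt data relative to $\alpha'$ are the $h_j$ and $\mu_{i,j}$ with $j\ge2$. Hence $(L',\alpha')$ is generic, and the state just reached projects to an $R'$-bounded state.

Let $O'$ and $\eta'$ be given by the lemma for $L'$ and $R'$. They do not depend on $\alpha$. Require in addition that $\alpha'\in O'$ and $0<\delta<\gamma^{2-n}\eta'$. While the projected state has $h>\eta'$, we have $h_r>\delta=h_1$, so $r\ge2$ and the iteration projects to the iteration on $L'$. Thus every run reaches the flag consisting of $\Z p$ and the preimage of the common flag of $L'$, and there $h>\eta'$. Our conditions on $\alpha$ hold on a nonempty open set.
\end{proof}

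\subsection{The Stationary Run}
We next check that finite pieces of runs are stable.

\begin{lemma}\label{lem:stable}
Let $\Lambda\in X$ be generic and $0<T_0<T_2$. For all $g\in G$ close enough to the identity, every $T_0$-admissible state of $g\Lambda$ is $gA$ for one of the finitely many $T_0$-admissible states $A$ of $\Lambda$. The run from $gA$ is, up to signs, the image of the run from $A$, as far as the first state of the latter with $h<1/T_2$.
\end{lemma}

\begin{proof}
If $gA$ is $T_0$-admissible, its last dual vector is bounded by Lemma \ref{lem:inv}(iii). So that vector comes from a fixed finite subset of $\Lambda^*\setminus\{0\}$. By genericity its $|z_n|$ is bounded below for $g$ near the identity. By Lemma \ref{lem:inv}(iii) again, $A$ lies in a fixed finite set. If $A$ is not $T_0$-admissible, neither is $gA$ for $g$ near the identity, because admissibility is a closed condition. Finally, finitely many iterations on a generic lattice are decided by finitely many strict inequalities.
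\end{proof}

\begin{theorem}\label{thm:stat}
There is a set $\Omega\subset X$ of generic lattices, of full measure and invariant under all $g_T$, with the following property. Let $\Lambda\in\Omega$ and $0<T_1<T_2$, and suppose that no basis of $\Lambda$ has $h\in\{1/T_1,1/T_2\}$. Then there are $T_0<T_1$, a neighborhood $N$ of the identity in $G$, and a finite list $\cW(\Lambda;T_1,T_2)$ of states of $\Lambda$, unique up to signs, such that the following holds.

If $g\in N$, and a run on $g\Lambda$ starts from a $T$-admissible state with $T\le T_0$ and reaches $h\le1/T_0$, then its states with $1/T_2<h\le1/T_1$ are, up to signs, the images under $g$ of the members of $\cW(\Lambda;T_1,T_2)$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:merge} to $L=\Z^n$ and $R=K+1$. Pick a generic $\alpha\in O$ and rotate it to $e_n$. We obtain a generic $\Lambda_0\in X$ whose $1$-admissible states are $R$-bounded by Lemma \ref{lem:inv}(iii). One of them, the initial state of PSLQ, satisfies all the defining inequalities strictly. By Lemma \ref{lem:stable}, $\Lambda_0$ has an open neighborhood $U$ such that every lattice in $U$ has a $1$-admissible state, and all runs from such states meet, up to signs, at a state with $h>\eta$.

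Let $\Omega$ consist of the generic $\Lambda$ with $g_T\Lambda\in U$ for arbitrarily small $T$. It is invariant, and it has full measure by ergodicity. For $\Lambda\in\Omega$ choose $T_0<\eta T_1$ with $g_{T_0}\Lambda\in U$. Then $\Lambda$ has $T_0$-admissible states, and the runs from them meet at a state with $h>\eta/T_0>1/T_1$. They agree from there on, which defines $\cW$. Lemma \ref{lem:stable} transfers the conclusion to $g\Lambda$. A run that starts from a $T$-admissible state with $T<T_0$ is $T_0$-admissible when it first has $h\le1/T_0$. This covers such runs and shows that $\cW$ does not depend on $T_0$.
\end{proof}

\begin{corollary}\label{cor:order}
For almost every unit vector $\alpha\in\R^n$, the runs of PSLQ on the $n!$ rearrangements of $\alpha$ eventually pass through the same states, up to signs and the rearrangement of coordinates.
\end{corollary}

\begin{proof}
These are runs on $(\Z^n,\alpha)$ from $1$-admissible states. So it suffices that $g_TQ\Z^n\in U$ for some $T\ge1$, where $Q$ is a rotation with last row $\alpha$. Almost every lattice has a dense forward orbit. This property is invariant under the stabilizer $P$ of the line $\R e_n$, because $g_Tgg_T^{-1}$ converges as $T\to\infty$ for $g\in P$. Since $G=P\cdot\mathrm{SO}(n)$, Fubini's theorem shows that it holds for $Q\Z^n$ for almost every $Q$.
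\end{proof}

\section{\PSLQe\ with Algebraic Data}

Fix a compact parameter interval $I$ of positive length, and a compact interval $J$ containing $I$ in its interior. Let $\cA_M$ be the set of $x\in I$ that correspond to algebraic numbers of degree $n-1$ whose minimal polynomial has a primitive coefficient vector $m=m_x$ with $\norm m\le M$. Proportions always refer to $\cA_M$.

\subsection{The Lattice of an Algebraic Number}
Let $\tilde X$ be the space of pairs $(\Lambda,\mathbf m)$, where $\mathbf m=(w,z)$ is a primitive vector of $\Lambda^*$. It covers $X$ and carries the lifted invariant measure $\tilde\omega$. Define $S_s\in G$ by $S_s^*(w,z)=(w,z+sw_1)$, and put
\[
\Sigma=\{(\Lambda,\mathbf m):z=0,\ w_1\ne0\},\qquad\Sigma_1=\Sigma\cap\{\norm w\le1\}.
\]
The map $(s,\sigma)\mapsto S_s\sigma$ identifies $\R\times\Sigma$ with $\{w_1\neq0\}$. By invariance, $d\tilde\omega=ds\,d\nu$ for a measure $\nu$ on $\Sigma$. By Theorem \ref{thm:known}(iii), the $w$-marginal of $\nu$ is $|w_1|\,dw/\zeta(n)$. Let $\nu_1$ be the restriction of $\nu$ to $\Sigma_1$, normalized to have mass one. For a Borel set $E\subset\R^n$, apply the second mean value formula to the indicator of $0\le z/w_1\le1$, $\norm w\le1$, $S_{-z/w_1}^*\mathbf b\in E$. This gives
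\begin{equation}\label{eq:rogers}
\nu_1\{(\Lambda,\mathbf m):(\Lambda^*\setminus\Z\mathbf m)\cap E\ne\emptyset\}\le\mathrm{vol}(E).
\end{equation}

The shear $S_s$ describes an error in $x$. For bounded $s$ and $x'=x+sM^{-n}$, uniformly on $J$,
\begin{equation}\label{eq:shear}
g_MQ(x')=(1+O(M^{-n}))\,S_s\,g_MQ(x).
\end{equation}
Indeed, $Q(x')Q(x)^{-1}=1+O(M^{-n})$, and its last row is $(sM^{-n},0,\dots,0,1)+O(M^{-2n})$. Conjugation by $g_M^*$ multiplies the off-diagonal entries of the last row by $M^n$ and those of the last column by $M^{-n}$.

Each $x\in\cA_M$ gives a point $\sigma_M(x)=(\Lambda_M(x),g_M^*Q(x)m_x)$ of $\Sigma_1$, with $\norm w=\norm{m_x}/M$. We choose the sign of $m_x$ at random. The following lemma is proved in Appendix \ref{app:equi}. The count in it is known; compare \cite{Koleda}.

\begin{lemma}\label{lem:equi}
We have $\#\cA_M\asymp_IM^n$. If $x$ is uniform on $\cA_M$, then $\sigma_M(x)$ converges in distribution to $\nu_1$.
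\end{lemma}

\begin{lemma}\label{lem:transfer}
For every $\rho>0$ there is $\rho'>0$ such that, for large $M$, the $M^{-n}$-neighborhood of any subset of $\cA_M$ of proportion at least $\rho$ has measure at least $\rho'$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:equi}, after discarding a proportion $\rho/2$ we may assume that the lattices $\Lambda_M(x)$ lie in a fixed compact set. If $x'\in\cA_M$ and $|x'-x|\le2M^{-n}$, then $m_{x'}$ gives a dual vector of $\Lambda_M(x)$ of norm at most $3$. There are boundedly many such vectors, and each polynomial has at most $n-1$ roots. So the intervals of radius $M^{-n}$ about the remaining points overlap with bounded multiplicity.
\end{proof}

For $b\ne0$ put
\[
\psi(b)=(\norm b/M)^{1/n}\norm b^{1-n},
\]
a decreasing function of $\norm b$. For $0<\lambda\le1/2$, call $x\in\cA_M$ \emph{$\lambda$-good} if $\norm m\ge\lambda M$ and
\[
|\inner{\alpha(x),b}|\ge2\lambda\psi(b)\qquad\text{for all }b\in\Z^n\setminus\Z m\text{ with }\norm b\le\lambda^{-2}M .
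\]

\begin{lemma}\label{lem:dioph}
\begin{enumerate}
\item[(i)] For every $\rho>0$ there is $t_0\in(0,1)$ such that, for any shifts $\delta=\delta(M)\to0$ and all large $M$, all but a proportion $\rho$ of the $x$ satisfy
\begin{equation}\label{eq:small}
|\inner{\alpha(x+\delta),b}|\ge\psi(b)\qquad\text{for all }b\in\Z^n\text{ with }0<\norm b\le t_0M .
\end{equation}
\item[(ii)] The upper limit of the proportion of points that are not $\lambda$-good is $O(\lambda^{1/3})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that $b$ violates \eqref{eq:small}. Since $\norm bM^{-n}\le\psi(b)$, we have $|\inner{\alpha(x'),b}|\le2\psi(b)$ whenever $|x'-x-\delta|\le M^{-n}$. If $T/2<\norm b\le T=2^{-j}t_0M$, this is at most $2^n(2^{-j}t_0)^{1/n}T^{1-n}$. Summing Theorem \ref{thm:known}(ii) over $j\ge0$ shows that these $x'$ fill a set of measure $O_J(t_0^{1/n^3})$. Translation by $\delta$ preserves measure, so Lemma \ref{lem:transfer} applies.

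(ii) The points with $\norm m<\lambda M$ have limiting proportion $\lambda^n$. Part (i) with $\delta=0$ deals with $\norm b\le t_0M$, at the cost of a proportion $\rho$. Any other offending $b$ gives a dual vector of $\Lambda_M(x)$ in the compact set
\[
E=\{(w,z):\norm w\le\lambda^{-2},\ |z|\le2\lambda\max(\norm w,t_0)^{1/n+1-n}\}.
\]
Its volume is $O(\lambda^{1-2/n})=O(\lambda^{1/3})$, uniformly in $t_0$. The event in \eqref{eq:rogers} is closed, so by Lemma \ref{lem:equi} the upper limit of its frequency is at most $\mathrm{vol}(E)$. Now let $\rho\to0$.
\end{proof}

\subsection{Error Control of \PSLQe}
From now on $z_j$, $h$ and $\theta$ refer to PSLQ run on the empirical unit vector $\bar\alpha$.

\begin{lemma}\label{lem:theta}
Let $0<\lambda\le1$. Consider a state with $h=1/(tM)$, where $t\le2\sqrt n$, and suppose that $|z_n|\ge\lambda\psi(b_n)$. Then
\begin{equation}\label{eq:upper}
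\norm{b_{n-1}}\ll\lambda^{-1}t^{1-1/n}M,\qquad\theta\ll\lambda^{-1}M^{n-2}|z_{n-1}|.
\end{equation}
If also $|z_{n-1}|\ge\lambda\psi(b_{n-1})$, then
\begin{equation}\label{eq:lower}
|z_{n-1}|\gg\lambda^nt^{2-n-1/n^2}M^{1-n},\qquad\theta\gg\lambda^nt^{-1/n^2}M^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Put $T=tM$. By \eqref{eq:bn}, $|z_n|\gg\lambda t^{1/n}T^{1-n}$. Since $D_{n-2}\le T^{2-n}$, \eqref{eq:det} gives $h_{n-1}\gg\lambda t^{1/n}/T$. Now \eqref{eq:dual} yields the bound on $b_{n-1}$. Next,
\[
\theta=h_{n-1}|z_{n-1}/z_n|\ll\lambda^{-1}t^{n-2-1/n}M^{n-2}|z_{n-1}|,
\]
and the exponent of $t$ is positive. To get the first part of \eqref{eq:lower}, insert the bound on $b_{n-1}$ into $\psi$ and use $(1-1/n)(1/n+1-n)=2-n-1/n^2$. The second part follows from $\theta\ge|z_{n-1}|T^{n-2}$.
\end{proof}

\begin{theorem}\label{thm:success}
There are $c_0,\lambda_0>0$, depending only on $n$ and $\gamma$, with the following property. Let $\lambda\le\lambda_0$, let $x\in\cA_M$ be $\lambda$-good, and suppose that
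\[
0<\eps_2\le c_0\lambda^nM^{-1},\qquad\norm{\bar\alpha-\alpha(x)}\le\eps_1\le c_0\lambda^{n+1}M^{1-n}\eps_2 .
\]
Then \PSLQe\ returns $\pm m_x$, and it stops at a state with $h\asymp_\lambda1/M$.
\end{theorem}

\begin{proof}
We have $s=\eps_1M^n\le c_0^2\lambda^{2n+1}$. For $\norm b\le\lambda^{-2}M$ it follows that $\eps_1\norm b\le s\lambda^{-2n}\psi(b)\le\lambda\psi(b)$. Hence
\begin{equation}\label{eq:good}
|\inner{\bar\alpha,b}|\ge\lambda\psi(b)\qquad(b\in\Z^n\setminus\Z m,\ \norm b\le\lambda^{-2}M).
\end{equation}
Also $|\inner{\bar\alpha,m}|\le\eps_1M$.

Put $T=2\sqrt nM$, and call a state \emph{early} if $h\ge1/T$ and $b_n\ne\pm m$. Dual basis vectors are primitive, so $b_n\notin\Z m$ in such a state. If $\lambda_0$ is small, \eqref{eq:bn} and \eqref{eq:upper} show successively that $b_n$ and $b_{n-1}$ have norm at most $\lambda^{-2}M$. Take $c_0$ small. If $b_{n-1}\ne\pm m$, then \eqref{eq:good} and \eqref{eq:lower} give $\theta\ge\eps_2$. If $b_{n-1}=\pm m$, then \eqref{eq:upper} gives $\theta\ll\lambda^{-1}\eps_1M^{n-1}$, so $\theta<\eps_2$. Thus, at an early state, the algorithm stops exactly when $b_{n-1}=\pm m$. In that case $\norm m\ge\lambda M$ and \eqref{eq:upper} give $h\ll_\lambda1/M$.

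Suppose that the algorithm does not stop before the first state that is not early. This state exists by Lemma \ref{lem:inv}(ii). Its $b_n$ is either $e_n$, or the $b_n$ or $b_{n-1}$ of the preceding state, so it is not $\pm m$. Hence $h<1/T$, and $\norm{b_n}\le KT$ by Lemma \ref{lem:inv}(i). By \eqref{eq:good}, $|z_n|\gg\lambda M^{1-n}$. Lemma \ref{lem:inv}(iii) now gives, for every $i$,
\[
|\inner{a_i,m}|\le\norm{v_i}M+|\inner{a_i,\bar\alpha}|\,\eps_1M\le\tfrac12+O(s/\lambda)<1 .
\]
These inner products are integers, so $m=0$, a contradiction.
\end{proof}

Let $\eps_1\to0$ and $\eps_2$ be positive functions of $M$, and define $s$ and $u$ by \eqref{eq:su}. Let $P_M$ be the proportion of $x\in\cA_M$ for which \PSLQe, run on $\bar\alpha=\alpha(x+\eps_1)$, returns $\pm m_x$. Our main theorem is as follows.

\begin{theorem}\label{thm:main}
Let $n\ge3$ and $M\to\infty$.
\begin{enumerate}
\item[(a)] If $\limsup(u+s/u)\le\beta$, then $\limsup(1-P_M)\ll\beta^{1/(3n+3)}$. In particular $P_M\to1$ if $u\to0$ and $s/u\to0$. The same holds if success is required for all unit vectors $\bar\alpha$ within $\eps_1$ of $\alpha(x)$.
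\item[(b)] If $u\to\infty$ or $s/u\to\infty$, then $P_M\to0$.
\item[(c)] There is a continuous function $F$ on $(0,\infty)^2$, depending only on $n$ and $\gamma$, such that $P_M\to F(s_0,u_0)$ whenever $(s,u)\to(s_0,u_0)\in(0,\infty)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We may assume that $\beta$ is positive and small. Apply Theorem \ref{thm:success} and Lemma \ref{lem:dioph}(ii), with $\lambda$ a large constant multiple of $\beta^{1/(n+1)}$.

(b) By \eqref{eq:swap}, $h_{n-1}$ decreases only when $r=n-1$, and then it becomes the previous $\theta$. Initially $h_{n-1}\ge|\bar\alpha_n|\gg_I1$. So up to and including the stopping state,
\begin{equation}\label{eq:floor}
h\ge h_{n-1}\ge\min(\eps_2,|\bar\alpha_n|).
\end{equation}
By \eqref{eq:dual} and \eqref{eq:bn}, the output has norm $O_I(1+1/\eps_2)$. If $u\to\infty$, this is $o(M)$, and only a proportion $o(1)$ of the $m_x$ are that short.

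Now let $s/u\to\infty$, and fix $\rho>0$. Note that $\inner{\bar\alpha,m}=\eps_1M(w_1+O_I(\eps_1))$, where $w_1$ is the coordinate of $\sigma_M(x)$. By Lemmas \ref{lem:equi} and \ref{lem:dioph}(i), there are $t_0,c>0$ such that all but a proportion $2\rho$ of the $x$ satisfy \eqref{eq:small} with $\delta=\eps_1$, together with $\norm m\ge cM$ and $|\inner{\bar\alpha,m}|\ge c\eps_1M$. Suppose that for such an $x$ the algorithm returns $\pm m$ at a state with $h=1/(tM)$. If $t\le t_0/K$, then Lemma \ref{lem:theta} applies with $\lambda=1$ and gives $c\ll t^{1-1/n}$. So in any case $t\ge t_1$ for some $t_1>0$ independent of $M$. By \eqref{eq:det},
\[
c\eps_1M\le|z_{n-1}|=\theta D_{n-2}\le\eps_2(t_1M)^{2-n}.
\]
This bounds $s/u$, which is impossible for large $M$. Hence $\limsup P_M\le2\rho$.

(c) We first show that for $\nu$-almost every $\sigma=(\Lambda,\mathbf m)$,
\begin{equation}\label{eq:ae}
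S_{s_0}\Lambda\in\Omega\quad\text{and no basis of }S_{s_0}\Lambda\text{ has }\theta=u_0 .
\end{equation}
Since $d\tilde\omega=ds\,d\nu$, the first assertion holds for almost every value of $s_0$. The flow $g_T$ preserves $\Omega$, $\Sigma$ and the $\nu$-null sets, and $g_TS_s=S_{sT^n}g_T$. So it holds for every $s_0>0$. For the second, write $w=(w_1,w')$ and consider the diagonal subgroup of $G$ that acts on dual vectors by
\[
(w_1,w',z)\mapsto(y^{n-2}w_1,\ y^{-2}w',\ y^{n-2}z),\qquad y>0.
\]
It commutes with $S_{s_0}$ and preserves $\Sigma$ and $\nu$. Along its orbit through a basis of a generic lattice,
\[
\theta^{-2}=\norm{v_1\wedge\dots\wedge v_{n-2}}^2/z_{n-1}^2=C_1y^{2n-4}+C_2y^{-4},
\]
with $C_1,C_2\ge0$ not both zero. This function takes each value at most twice. There are countably many bases, so Fubini's theorem proves \eqref{eq:ae}.

Only countably many values are taken, with positive $\nu_1$-probability, by $h$ on some basis of $S_{s_0}\Lambda$. Choose $T_2>2/u_0$ and a small $T_1$ whose reciprocals avoid these values. Put $\chi_{T_1}(\sigma)=1$ if the list $\cW(S_{s_0}\Lambda;T_1,T_2)$ contains a state with $\theta<u_0$ and the first such state has $b_{n-1}=\pm S_{s_0}^*\mathbf m$. Put $\chi_{T_1}(\sigma)=0$ otherwise. This function is defined almost everywhere and does not involve $I$.

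Fix $\rho>0$, and discard the proportion $\rho$ of the $x$ that violate \eqref{eq:small} with $\delta=\eps_1$. Let $T_1$ be small in terms of $t_0$ and $u_0$. In a state with $hM>1/T_1$, the bounds \eqref{eq:bn} and \eqref{eq:upper} show that $b_n$ and $b_{n-1}$ have norm at most $t_0M$. Then \eqref{eq:lower} gives $\theta M\gg T_1^{-1/n^2}$, so the algorithm does not stop there. Together with \eqref{eq:floor}, this shows that for large $M$ it stops in the range $1/T_2<hM\le1/T_1$.

Apply $g_MQ(x+\eps_1)$ to the run. We get a run on $\Lambda_M(x+\eps_1)$ from an $M^{-1}$-admissible state, with stopping test $\theta<u$. By \eqref{eq:shear}, this lattice is $(1+o(1))S_{s_0}\Lambda_M(x)$. By Theorem \ref{thm:stat} and \eqref{eq:ae}, almost every $\sigma$ therefore has a neighborhood with the following property: for large $M$, if $x$ was not discarded and $\sigma_M(x)$ lies in the neighborhood, then the indicator of success is $\chi_{T_1}(\sigma)$. For the same reason $\chi_{T_1}$ is locally constant on a set of full measure. Cover compact subsets of $\{\chi_{T_1}=0\}$ and $\{\chi_{T_1}=1\}$ of nearly full total measure by finitely many such neighborhoods. Lemma \ref{lem:equi} then gives
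\[
\limsup_{M\to\infty}\Big|P_M-\int\chi_{T_1}\,d\nu_1\Big|\le\rho
\]
for all small permitted $T_1$. Since $\rho$ is arbitrary, $P_M$ converges to $F(s_0,u_0):=\lim_{T_1\to0}\int\chi_{T_1}d\nu_1$. The convergence holds along every sequence $(s,u)\to(s_0,u_0)$, so $F$ is continuous by a diagonal argument.
\end{proof}

\subsection{Complexity}
The bounds of \cite{FBA,FCW} show that $O(\log M)$ iterations suffice for fixed $n$. Theorem \ref{thm:stat} gives an asymptotic formula, which is proved in Appendix \ref{app:count}.

\begin{theorem}\label{thm:count}
There is $\kappa=\kappa(n,\gamma)>0$ with the following property. Fix $\lambda\le\lambda_0$ and $\eta>0$. For all but $o(M^n)$ of the $\lambda$-good $x\in\cA_M$, and for all $\bar\alpha$ and $\eps_2$ allowed in Theorem \ref{thm:success}, the number of iterations of \PSLQe\ lies between $(\kappa-\eta)\log M$ and $(\kappa+\eta)\log M$.
\end{theorem}

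\subsection{Some Remarks}
Take $\lambda$ to be a small multiple of $\rho^3$ in Theorem \ref{thm:success}. Then
\[
n\log_{10}M+(6n+3)\log_{10}(1/\rho)+O(1)
\]
digits give an asymptotic failure rate of at most $\rho$. Conversely, rounding $x$ to a grid of mesh $\eps_1$ leaves $O_I(1/\eps_1)$ possible inputs, and any answer is correct for at most $n-1$ points. So no method succeeds on more than a proportion $O_I(1/s)$ of these rounded inputs. This is the sense in which Bailey's rule is correct. For the given stopping test, Theorem \ref{thm:main} shows that the constant term has a real effect: at $s\asymp1$ and $u\asymp1$ the success rate is the value $F(s,u)$, and it tends to one as $u$ and $s/u$ tend to zero.

If both bounds in \cite[Theorem 4.2]{FCW} are used at full strength, then $\eps_2\asymp M\eps_1$. With this ratio, $s/u\asymp M^{n-2}$, and Theorem \ref{thm:main}(b) gives $P_M\to0$, however small $\eps_1$ is. This does not contradict their theorem, which is conditional on a short output. The reason is visible in \eqref{eq:det}: the residual $|z_{n-1}|$ of the true relation is about $\eps_1M$, but $\theta$ is this residual divided by $D_{n-2}$, which is typically about $M^{2-n}$.

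The ratio $M$ is the right one for a different test, namely $|z_{n-1}|<\eps_2$. By the first part of \eqref{eq:lower}, the proof of Theorem \ref{thm:success} shows that this test returns $\pm m_x$ for $\lambda$-good $x$ whenever $s\le c_0^2\lambda^{2n+1}$ and $\eps_1M<\eps_2\le c\lambda^nM^{1-n}$, for a constant $c>0$. In \cite[Example 4.4]{FCW} one has $n=21$, $M\approx3.4\cdot10^4$ and $\eps_1\approx10^{-97.8}$. Ignoring constants, the window is about $(10^{-7},10^{-4.5})$ for $\theta$ and about $(10^{-93},10^{-90.7})$ for the residual. The reported success with $\eps_2\approx5\cdot10^{-91}$ and failure with $\eps_2\approx10^{-96}$ fit the second window. This comparison is only indicative, since our theorems say nothing about an individual number.

\section{Discussion and Conclusion}

For almost all real algebraic numbers of fixed degree at least two, we have located the range of thresholds in which \PSLQe\ finds the minimal polynomial, and proved a limit law in the critical range. The precision needed is that of Bailey's rule, about half of the worst-case bound when the degree is large. The limit law and the iteration count both come from the merging of runs.

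The results assume exact arithmetic, a known degree, and a dimension that is fixed as $M$ grows. We have no closed form for $F$ or $\kappa$, and we did not optimize the exponent in Theorem \ref{thm:main}(a). It would be useful to know how the additive constant in Bailey's rule grows with $n$, since the larger examples of \cite{FCW} exceed the rule by tens of digits. It would also be interesting to treat sparser families, such as algebraic integers, to which Lemma \ref{lem:transfer} does not extend.

\appendix
\section{Proof of Lemma \ref{lem:equi}}\label{app:equi}

A \emph{root pair} is a pair $(x,m)$ with $m\in\Z^n$ primitive and $\inner{\alpha(x),m}=0$. For $y\in\R^n\setminus\{0\}$, let $N(y)\le n-1$ be the number of zeros of $\inner{\alpha(x),y}$ in $I$. This function is homogeneous of degree zero and locally constant outside a closed null set. The map $(x,w)\mapsto Q(x)^{-1}(w,0)$ has Jacobian $|w_1|$. So the number of root pairs with $x\in I$ and $\norm m\le M$ is asymptotic to
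\begin{equation}\label{eq:mass}
\frac{M^n}{\zeta(n)}\int_{\norm y\le1}N(y)\,dy=\frac{M^n|I|}{\zeta(n)}\int_{\norm w\le1}|w_1|\,dw=M^n|I|\,\nu(\Sigma_1).
\end{equation}
By Hilbert's irreducibility theorem, all but $o(M^n)$ of them have an irreducible polynomial of degree $n-1$. The latter are exactly the pairs $(x,\pm m_x)$ with $x\in\cA_M$. This proves the count.

Let $f\in C_c(\Sigma)$, and let $\varphi\in C_c(\R)$ have integral one. Define $\tilde f\in C_c(\tilde X)$ by $\tilde f(S_s\sigma)=\varphi(s)f(\sigma)$, and $\tilde f=0$ where $w_1=0$. The function $\Lambda\mapsto\sum_{\mathbf m}\tilde f(\Lambda,\mathbf m)$ lies in $C_c(X)$ and has integral $\int f\,d\nu$. By Theorem \ref{thm:known}(i),
\begin{equation}\label{eq:thick}
\sum_{m\text{ primitive}}\int_I\tilde f\big(\Lambda_M(x'),g_M^*Q(x')m\big)\,dx'\longrightarrow|I|\int f\,d\nu .
\end{equation}
In the rest of this proof, constants may depend on $f$, $\varphi$ and $I$. A nonzero integrand requires
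\[
\norm m\ll M,\qquad|\inner{\alpha(x'),m}|\ll M^{1-n},\qquad|\inner{\alpha'(x'),m}|\gg M .
\]
Hence $x'=x+sM^{-n}$ with $s=O(1)$, for a root pair $(x,m)$ with $|\inner{\alpha'(x),m}|\gg M$. Distinct such roots of one $m$ are at distance $\gg1$. Let $\sigma\in\Sigma$ be the point $(\Lambda_M(x),g_M^*Q(x)m)$. By \eqref{eq:shear} and the uniform continuity of $\tilde f$, the integrand at $x+sM^{-n}$ is $\varphi(s)f(\sigma)+o(1)$, uniformly for bounded $s$. So the pair contributes $M^{-n}(f(\sigma)+o(1))$ to \eqref{eq:thick}, unless $x$ is within $O(M^{-n})$ of an endpoint of $I$. There are $O(M^n)$ pairs in all. Only $o(M^n)$ of them are that close to an endpoint, by \eqref{eq:mass} applied to short intervals. Therefore
\[
M^{-n}\sum f(\sigma)\longrightarrow|I|\int f\,d\nu,
\]
where the sum is over the root pairs with $x\in I$ and $x$ a simple root. Since $\norm w=\norm m/M$ and $\nu\{\norm w=1\}=0$, the restrictions of these measures to $\Sigma_1$ also converge vaguely. Their total masses converge to $|I|\nu(\Sigma_1)$ by \eqref{eq:mass}. So they converge weakly. \qed

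\section{Proof of Theorem \ref{thm:count}}\label{app:count}

Let $f(\Lambda)$ be the length of the list $\cW(\Lambda;1,e)$. It is defined almost everywhere, and it is bounded by a constant $N_0$ from Lemma \ref{lem:inv}(ii). Put $\kappa=\int f\,d\omega$. If $\kappa$ were zero, then by invariance all the lists $\cW(\Lambda;e^j,e^{j+1})$, $j\in\Z$, would be empty for almost every $\Lambda$. This is impossible, because the runs in Theorem \ref{thm:stat} are infinite and have $h>0$. So $\kappa>0$.

Cover a compact set of nearly full measure by finitely many of the neighborhoods given by Theorem \ref{thm:stat}, and use a cutoff function supported in their union. We obtain $T_0<1$ and continuous functions $0\le\phi^-\le\phi^+\le N_0$ on $X$, constant outside a compact set, with $|\int\phi^\pm d\omega-\kappa|<\eta/2$ and with the following property. If a run on any $\Lambda$ starts from a $T$-admissible state with $T\le T_0$ and reaches $h\le1/e$, then the number of its states with $1/e<h\le1$ lies between $\phi^-(\Lambda)$ and $\phi^+(\Lambda)$.

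Let $x$, $\bar\alpha$ and $\eps_2$ be as in Theorem \ref{thm:success}. Choose a rotation $\bar Q$ with last row $\bar\alpha$ and $\norm{\bar Q-Q(x)}\ll M^{-n}$. Let $N(y)$ count the states up to the stop that have $e^{-y-1}<h\le e^{-y}$. The algorithm stops at $h\asymp_\lambda1/M$, and $N(y)\le N_0$. So the number of iterations is $\int_0^{\log M}N(y)\,dy+O_\lambda(1)$. For $\log(1/T_0)\le y\le\log M-O_\lambda(1)$, the number $N(y)$ lies between the two values $\phi^\pm(g_{e^y}\bar Q\Z^n)$.

If $|x'-x|\le M^{-n}$, the lattices $g_{e^y}\bar Q\Z^n$ and $\Lambda_{e^y}(x')$ differ by a matrix $1+O_I(e^{ny}M^{-n})$. By uniform continuity, the number of iterations divided by $\log M$ therefore lies between $A_M^-(x')-o(1)$ and $A_M^+(x')+o(1)$, where
\[
A_M^\pm(x')=\frac1{\log M}\int_0^{\log M}\phi^\pm(\Lambda_{e^y}(x'))\,dy .
\]
By Lemma \ref{lem:transfer}, it now suffices to show that $A_M^\pm\to\int\phi^\pm d\omega$ in measure on $J$.

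For fixed $Y$, put $\phi_Y^\pm=Y^{-1}\int_0^Y\phi^\pm\circ g_{e^y}\,dy$. Replacing $\phi^\pm$ by $\phi^\pm_Y$ changes $A^\pm_M$ by $O(Y/\log M)$. Theorem \ref{thm:known}(i), applied to $|\phi_Y^\pm-\int\phi^\pm d\omega|$, gives
\[
\limsup_{M\to\infty}\frac1{|J|}\int_J\Big|A_M^\pm(x')-\int\phi^\pm d\omega\Big|\,dx'\le\Big\|\phi_Y^\pm-\int\phi^\pm d\omega\Big\|_{L^1(\omega)}.
\]
The right side tends to zero as $Y\to\infty$, by the mean ergodic theorem. \qed

\end{document}
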